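\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\XX{\mathbf{X}}
\def\AA{\mathbf{A}}
\def\KK{\mathbf{K}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\Pol{\mathbf{\Pi}}
\def\Perf{\mathcal{R}}
\def\Occ{\boldsymbol{\mathcal{O}}}
\DeclareMathOperator\conv{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Absorbing Markov Decision Processes: A Short Proof of the Sufficiency of Finite Mixtures of Deterministic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the following theorem of Dufour and Prieto-Rumeau. Consider a uniformly absorbing Markov decision process with a measurable state space, a Borel action space, a fixed initial distribution and a bounded reward in $\RR^d$, under the usual measurability conditions. Then every performance vector is attained by a mixture of at most $d+1$ deterministic stationary policies. The proof is a single step of policy improvement, carried out for a lexicographic order of $\RR^d$. It needs no extreme points, no chattering policies and no topology on sets of measures. A separate, somewhat longer argument shows that uniformity can be dropped: it is enough that the expected absorption time be finite under each policy.
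\end{abstract}

\section{Introduction}

We consider a discrete-time Markov decision process (MDP) with a measurable state space $\XX$, a Borel action space $\AA$ and a fixed initial distribution. The admissible state-action pairs form a measurable set that contains the graph of a measurable function. The model is \emph{absorbing} if, under each policy, the state enters in finite expected time a set $\Delta$ that it never leaves and where nothing is earned. It is \emph{uniformly absorbing} if the series giving this expected time converges uniformly over the policies.

A bounded reward with values in $\RR^d$ assigns to each policy $\pi\in\Pol$ its expected total reward $\Perf(\pi)$, called the performance vector. Let $\mathbb{D}$ be the class of deterministic stationary policies. Let $\mathbb{F}_{n}$ be the class of stationary policies whose occupancy measure is a convex combination of those of $n$ members of $\mathbb{D}$. Dufour and Prieto-Rumeau \cite[Theorem~4.4]{DP-mixtures} proved that uniformly absorbing models satisfy
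\begin{equation}\label{eq-main}
\Perf(\mathbb{F}_{d+1})=\Perf(\Pol).
\end{equation}
Results on \emph{optimal} finite mixtures for constrained problems, under continuity and compactness hypotheses, can be found in \cite{FJN,FR,PZ} and, for nonstationary models, in \cite{LJC}. No such hypothesis is made in \eqref{eq-main}.

\bigskip

Our main purpose is to prove \eqref{eq-main} directly. The only earlier proof we know, that of \cite{DP-mixtures}, takes three results from \cite{DP-chattering}: chattering stationary policies are sufficient, a constrained set of occupancy measures has an extreme point, and such a point splits into $d+1$ extreme occupancy measures. The first of these is itself a main theorem of \cite{DP-chattering}. Its proof goes through finitely supported Young measures, chattering Markov policies of order $2d+1$, and an extension of the submodel construction of Feinberg and Piunovskiy \cite{FP}. We use none of these results.

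The difficulty is that $\conv\Perf(\mathbb{D})$ need not be closed, so that separation by a linear form only reaches its closure. However, a point outside \emph{any} convex subset of $\RR^d$ lies strictly above that set in some lexicographic order $\succeq$. It is therefore enough to find, for each such order and each randomized stationary policy $\sigma$, a policy $\phi\in\mathbb{D}$ with $\Perf(\phi)\succeq\Perf(\sigma)$. Consider the vector gained in state $x$ by taking action $a$ once and then returning to $\sigma$. This gain has mean zero under $\sigma(da|x)$. As the order is total, the gain is $\succeq0$ for a set of actions of positive probability. Any measurable choice $\phi(x)$ of such an action does the job.

The ingredients are classical, and what we add is their combination. Policy improvement goes back to Howard \cite{Howard}, and the identity behind it is often called the performance difference lemma \cite{KL}. Lexicographic separation comes from the work of Hammer \cite{Hammer} and Klee \cite{Klee} on semispaces; see also \cite{MS}. The selection theorem is that of Blackwell and Ryll-Nardzewski \cite{BR}. We prove each of them in the form we need. The closest earlier argument is due to Main and Randour \cite{MR}. For finite MDPs with general integrable payoffs, they show that every policy is lexicographically dominated by a nonrandomized one, and deduce that finite mixtures suffice. Their nonrandomized policies come from fixing all random choices in advance, and they depend on the history. Policy improvement is what yields \emph{stationary} policies here, on an arbitrary measurable state space.

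\bigskip

As a complement, we show that \eqref{eq-main} remains true for absorbing models that are not uniformly absorbing, the other hypotheses being unchanged. We have not found this statement in the literature.

\bigskip

Section~\ref{sec-model} describes the model and two basic properties of stationary policies. Section~\ref{sec-tools} contains the separation and selection lemmas. The proof of \eqref{eq-main} is completed in Section~\ref{sec-main} (Theorem~\ref{th-main}). Section~\ref{sec-nonuniform}, on which nothing else depends, treats the nonuniform case (Theorem~\ref{th-absorbing}).

\paragraph{Notation and terminology}
We write $\NN=\{0,1,\ldots\}$, and $\mathbf{I}_B$ for the indicator of a set $B$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. For a measure $m$, a kernel $P$ and a function $f$, we set $m(f)=\int f\,dm$ and $Pf(x)=\int f(y)P(dy|x)$, and $m\otimes P$ is the measure $m(dx)P(dy|x)$. The section of $E\subset\XX\times\AA$ at $x$ is $E_x$, and the first marginal of a measure $\mu$ on $\XX\times\AA$ is $\mu^\XX$.

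Apart from basic measure theory, Sections~\ref{sec-model}--\ref{sec-main} use only the following textbook facts (see \cite{Kallenberg,Rockafellar}).
\begin{itemize}[itemsep=0pt]
\item A Borel space $\AA$ is measurably isomorphic to a Borel subset of $[0,1]$. For any measurable space $\XX$, each finite measure $\mu$ on $\XX\times\AA$ equals $\mu^\XX\otimes\sigma$ for some stochastic kernel $\sigma$.
\item If $d\ge1$, $C\subset\RR^d$ is convex and $0\notin C$, some unit vector $e$ satisfies $\langle e,z\rangle\le0$ for all $z\in C$.
\item (Carath\'eodory) For $S\subset\RR^d$, each point of the convex hull $\conv S$ is a convex combination of $d+1$ points of $S$, not necessarily distinct.
\end{itemize}

\section{The Markov control model}\label{sec-model}

This section recalls the setting of \cite{DP-mixtures}. We then examine what happens when the controller switches to a stationary policy at a fixed time.

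\subsection{The model}

The model $\mathsf{M}=(\XX,\AA,\{\AA(x)\}_{x\in\XX},Q,\eta,r)$ is fixed throughout and has the following components.
\begin{itemize}[itemsep=0pt]
\item A measurable space $(\XX,\mathfrak{X})$ of states and a Borel space $\AA$ of actions. Products carry the product $\sigma$-algebra.
\item Sets $\AA(x)\subset\AA$ of admissible actions. We always assume the \emph{measurability conditions}: the set $\KK=\{(x,a):a\in\AA(x)\}$ is measurable and contains the graph of a measurable function $\theta:\XX\to\AA$.
\item A stochastic kernel $Q$ on $\XX$ given $\XX\times\AA$, and an initial distribution $\eta$ on $\XX$.
\item A measurable reward $r:\XX\times\AA\to\RR^d$ with $\|r\|=\sup|r|<\infty$.
\end{itemize}
A policy $\pi\in\Pol$ is a sequence of stochastic kernels $\pi_t(da|x_0,a_0,\ldots,x_t)$ concentrated on $\AA(x_t)$. With $\eta$ and $Q$, it determines the law $\PP_\pi$ of the state-action process $(X_t,A_t)_{t\in\NN}$, and the corresponding expectation is $\EE_\pi$.

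The class $\mathbb{S}$ of stationary policies consists of the stochastic kernels $\sigma$ on $\AA$ given $\XX$ with $\sigma(\AA(x)|x)=1$ for all $x$, applied at each time to the current state. Its subclass $\mathbb{D}$ consists of the kernels $\delta_{\phi(x)}$, where $\phi:\XX\to\AA$ is measurable with graph in $\KK$. We identify such a kernel with $\phi$. For $\sigma\in\mathbb{S}$ we set
\[
Q_\sigma(\cdot|x)=\int_\AA Q(\cdot|x,a)\,\sigma(da|x),\qquad r_\sigma(x)=\int_\AA r(x,a)\,\sigma(da|x).
\]

\subsection{Occupancy measures and absorbing models}

\begin{definition}
Let $\Delta\in\mathfrak{X}$ and $T_\Delta=\inf\{t\in\NN:X_t\in\Delta\}$. The model is \emph{$\Delta$-absorbing} if $Q(\Delta|x,a)=1$ and $r(x,a)=0$ on $\Delta\times\AA$, and $\EE_\pi[T_\Delta]<\infty$ for all $\pi\in\Pol$. It is \emph{uniformly $\Delta$-absorbing} if moreover
\[
\lim_{n\to\infty}\ \sup_{\pi\in\Pol}\ \sum_{t\ge n}\PP_\pi\{T_\Delta>t\}=0.
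\]
\end{definition}

Let $\mathsf{M}$ be $\Delta$-absorbing, so that $\{T_\Delta>t\}=\{X_t\notin\Delta\}$ almost surely. The \emph{occupancy measure} and the \emph{performance vector} of $\pi\in\Pol$ are
\[
\mu_\pi(\Gamma)=\sum_{t\ge0}\PP_\pi\{T_\Delta>t,\ (X_t,A_t)\in\Gamma\},\qquad
\Perf(\pi)=\EE_\pi\Big[\sum_{t\ge0}r(X_t,A_t)\Big]=\mu_\pi(r).
\]
The measure $\mu_\pi$ has finite mass $\EE_\pi[T_\Delta]$. We write $\Occ=\{\mu_\pi:\pi\in\Pol\}$. The class $\mathbb{F}_n$ of \emph{mixtures of order $n$} consists of the $\gamma\in\mathbb{S}$ such that $\mu_\gamma\in\conv\{\mu_{\phi_1},\ldots,\mu_{\phi_n}\}$ for some $\phi_1,\ldots,\phi_n\in\mathbb{D}$.

For $\pi\in\Pol$, $\sigma\in\mathbb{S}$ and $n\in\NN$, let $\pi^n\sigma$ be the policy that follows $\pi$ at times $t<n$ and $\sigma$ at times $t\ge n$. The expected absorption time from $x$ under $\sigma$ is
\[
w_\sigma(x)=\sum_{t\ge0}Q_\sigma^t(\Delta^c|x)\in[0,\infty],
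\]
and $Q_\sigma w_\sigma\le w_\sigma$. This function may be infinite at some states. No policy visits them with positive probability, since
\begin{equation}\label{eq-w}
\EE_\pi[w_\sigma(X_n)]=\sum_{t\ge n}\PP_{\pi^n\sigma}\{T_\Delta>t\}<\infty .
\end{equation}

The first lemma is well known; see \cite[Section~4]{FR} and \cite[Proposition~3.3]{DP-absorbing}.

\begin{lemma}\label{lem-stationary}
Let $\mathsf{M}$ be $\Delta$-absorbing. Every $\mu\in\conv\Occ$ equals $\mu_\sigma$ for some $\sigma\in\mathbb{S}$.
\end{lemma}

\begin{proof}
Write $\mu=m\otimes\sigma$ with $m=\mu^\XX$. As $\mu(\KK^c)=0$, the measurable set where $\sigma(\AA(x)|x)<1$ is $m$-null. Replacing $\sigma(\cdot|x)$ by $\delta_{\theta(x)}$ there, we get $\sigma\in\mathbb{S}$.

Let $f:\XX\to[0,1]$ be measurable and zero on $\Delta$. The identity $\mu^\XX(f)=\eta(f)+\mu(Qf)$ holds for occupancy measures, by separating the term $t=0$, and hence for their convex combinations. It reads $m(f)=\eta(f)+m(Q_\sigma f)$. Since $Q_\sigma f$ is again zero on $\Delta$, iteration gives
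\[
m(f)=\sum_{t<n}\eta(Q_\sigma^tf)+m(Q_\sigma^nf).
\]
By \eqref{eq-w} we have $\sum_nQ_\sigma^nf\le w_\sigma<\infty$ $m$-almost everywhere, so the last term tends to $0$ by bounded convergence. Thus $m(f)=\mu_\sigma^\XX(f)$. Neither measure charges $\Delta$, so $m=\mu_\sigma^\XX$ and $\mu=\mu_\sigma^\XX\otimes\sigma=\mu_\sigma$.
\end{proof}

The second lemma is the performance difference identity. The vector $h_\sigma(x,a)$ is the gain described in the introduction.

\begin{lemma}\label{lem-gain}
Let $\mathsf{M}$ be $\Delta$-absorbing and $\sigma\in\mathbb{S}$. There is a measurable $h_\sigma:\XX\times\AA\to\RR^d$ such that
\begin{align}
\int_\AA h_\sigma(x,a)\,\sigma(da|x)&=0 &&\text{for all }x\in\XX,\label{eq-centred}\\
\sum_{t<n}\EE_\pi[h_\sigma(X_t,A_t)]&=\Perf(\pi^n\sigma)-\Perf(\sigma) &&\text{for all }\pi\in\Pol,\ n\in\NN,\label{eq-difference}
\end{align}
all the integrals being absolutely convergent.
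\end{lemma}

\begin{proof}
On $\{w_\sigma<\infty\}$ put $v=\sum_{t\ge0}Q_\sigma^tr_\sigma$, a series dominated by $\|r\|w_\sigma$. Put $v=0$ elsewhere. Define
\[
h_\sigma(x,a)=r(x,a)+Qv(x,a)-v(x)
\]
if $w_\sigma(x)$ and $Qw_\sigma(x,a)$ are both finite, and $h_\sigma(x,a)=0$ otherwise.

If $w_\sigma(x)=\infty$, then \eqref{eq-centred} is trivial. If not, $Qw_\sigma(x,\cdot)$ is $\sigma(\cdot|x)$-integrable because $Q_\sigma w_\sigma\le w_\sigma$. Fubini's theorem then gives $v(x)=r_\sigma(x)+Q_\sigma v(x)$, which is \eqref{eq-centred}.

By \eqref{eq-w} at times $t$ and $t+1$, the variables $w_\sigma(X_t)$ and $Qw_\sigma(X_t,A_t)$ are $\PP_\pi$-integrable. Hence so is $h_\sigma(X_t,A_t)$, and its mean is $\EE_\pi[r(X_t,A_t)+v(X_{t+1})-v(X_t)]$. The left side of \eqref{eq-difference} therefore telescopes to
\[
\EE_\pi\Big[\sum_{t<n}r(X_t,A_t)+v(X_n)\Big]-\eta(v)=\Perf(\pi^n\sigma)-\Perf(\sigma).\qedhere
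\]
\end{proof}

\section{Lexicographic orders and measurable selection}\label{sec-tools}

The two lemmas of this section are known and do not involve the dynamics.

An orthonormal basis $(e_1,\ldots,e_d)$ of $\RR^d$ defines a \emph{lexicographic order}: $y\succ z$ if $y\ne z$ and the first nonzero coordinate $\langle e_i,y-z\rangle$ is positive. We write $y\succeq z$ if $y\succ z$ or $y=z$. This order is total, and $\{z:z\succeq0\}$ is a Borel set. That set is not closed when $d\ge2$, but it is stable under expectations and infinite sums.

\begin{lemma}\label{lem-lex}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $C\subset\RR^d$ is convex and $\alpha\notin C$, there is a lexicographic order such that $\alpha\succ z$ for all $z\in C$.
\item For any lexicographic order, if $Z$ is an integrable random vector and $Z\succeq0$ almost surely, then either $Z=0$ almost surely or $\EE[Z]\succ0$.
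\item For any lexicographic order, a convergent series with terms $z_t\succeq0$ has sum $\succeq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\alpha=0$, and we use induction on the dimension. In dimension $0$ the set $C$ is empty. Otherwise, take a unit vector $e_1$ with $\langle e_1,z\rangle\le0$ on $C$. The induction hypothesis, applied to $C\cap e_1^\perp$ in the space $e_1^\perp$, provides $e_2,\ldots,e_d$.

(b) Consider the first coordinate of $Z$ that is not almost surely zero, if there is one. It is almost surely nonnegative, so its mean is positive. The earlier coordinates have mean zero.

(c) Argue in the same way with the first coordinate that is nonzero for some $z_t$.
\end{proof}

The next result is due to Blackwell and Ryll-Nardzewski \cite{BR} for Borel spaces, and it is also known for a general measurable space $\XX$.\footnote{See the article recorded at \url{https://istina.msu.ru/publications/article/406106193}.} We include the classical argument, by inner approximation with closed sections.

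\begin{lemma}\label{lem-selection}
Let $\sigma$ be a stochastic kernel on $\AA$ given $\XX$. If $G\subset\XX\times\AA$ is measurable and $\sigma(G_x|x)>0$ for all $x\in\XX$, then $G$ contains the graph of a measurable function $\phi:\XX\to\AA$.
\end{lemma}

\begin{proof}
Embedding $\AA$ in $[0,1]$, we may assume $\AA=[0,1]$. Call a measurable set $E\subset\XX\times\AA$ \emph{regular} if, for every measurable $\varepsilon:\XX\to(0,\infty)$, there is a measurable $F\subset E$ with closed sections such that $\sigma(E_x\setminus F_x|x)\le\varepsilon(x)$ for all $x$.

Let $E^1,E^2,\ldots$ be regular, and choose $F^n\subset E^n$ for the tolerance $2^{-n}\varepsilon$. The set $\bigcap_nF^n$ shows that $\bigcap_nE^n$ is regular. If $E^n\uparrow E$, let $n(x)$ be the least $n$ with $\sigma(E_x\setminus E^n_x|x)\le\varepsilon(x)/2$. This index is measurable in $x$, and the set with sections $F^{n(x)}_x$ shows that $E$ is regular. Now the finite unions of rectangles $B\times I$, with $B\in\mathfrak{X}$ and $I$ an interval, form a generating algebra. Each of them is regular, being an increasing union of measurable sets with closed sections. By the monotone class theorem, every measurable set is regular.

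Taking $\varepsilon(x)=\sigma(G_x|x)/2$, we get a measurable $F\subset G$ with closed sections and $\sigma(F_x|x)>0$ for all $x$. Let $\phi(x)$ be the least point of the support of the measure $\sigma(F_x\cap\cdot\,|x)$. It belongs to the closed set $F_x$. Finally, $\phi$ is measurable, because $\phi(x)<s$ if and only if $\sigma(F_x\cap[0,s)\,|x)>0$.
\end{proof}

\section{Sufficiency of finite mixtures of deterministic stationary policies}\label{sec-main}

We first carry out the improvement step. The theorem then follows by separation.

\begin{proposition}\label{prop-improvement}
Let $\mathsf{M}$ be uniformly $\Delta$-absorbing. For every $\sigma\in\mathbb{S}$ and every lexicographic order of $\RR^d$, there is $\phi\in\mathbb{D}$ with $\Perf(\phi)\succeq\Perf(\sigma)$.
\end{proposition}

\begin{proof}
Let $G=\{(x,a)\in\KK:h_\sigma(x,a)\succeq0\}$. If $\sigma(G_x|x)=0$ for some $x$, then $-h_\sigma(x,\cdot)\succ0$ almost surely under $\sigma(\cdot|x)$. By Lemma~\ref{lem-lex}(b), this contradicts \eqref{eq-centred}. Hence Lemma~\ref{lem-selection} gives $\phi\in\mathbb{D}$ with $h_\sigma(x,\phi(x))\succeq0$ for all $x$.

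The policies $\phi^n\sigma$ and $\phi$ agree before time $n$, so
\begin{equation}\label{eq-tail}
|\Perf(\phi^n\sigma)-\Perf(\phi)|\le\|r\|\sum_{t\ge n}\big(\PP_{\phi^n\sigma}\{T_\Delta>t\}+\PP_\phi\{T_\Delta>t\}\big).
\end{equation}
The right side tends to $0$ by uniform absorption. Letting $n\to\infty$ in \eqref{eq-difference}, we obtain
\[
\Perf(\phi)-\Perf(\sigma)=\sum_{t\ge0}\EE_\phi\big[h_\sigma(X_t,\phi(X_t))\big].
\]
Each term is $\succeq0$ by Lemma~\ref{lem-lex}(b), and so is the sum by Lemma~\ref{lem-lex}(c).
\end{proof}

\begin{theorem}[{\cite[Theorem~4.4]{DP-mixtures}}]\label{th-main}
If $\mathsf{M}$ is uniformly $\Delta$-absorbing, then $\Perf(\mathbb{F}_{d+1})=\Perf(\Pol)$.
\end{theorem}

\begin{proof}
Let $\alpha\in\Perf(\Pol)$. By Lemma~\ref{lem-stationary}, $\alpha=\Perf(\sigma)$ for some $\sigma\in\mathbb{S}$. If $\alpha\notin\conv\Perf(\mathbb{D})$, Lemma~\ref{lem-lex}(a) gives a lexicographic order with $\Perf(\sigma)\succ\Perf(\phi)$ for all $\phi\in\mathbb{D}$, contrary to Proposition~\ref{prop-improvement}. Thus $\alpha\in\conv\Perf(\mathbb{D})$.

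By Carath\'eodory's theorem, $\alpha$ is a convex combination $\sum_{j=1}^{d+1}\lambda_j\Perf(\phi_j)$ with $\phi_j\in\mathbb{D}$. Lemma~\ref{lem-stationary} gives $\gamma\in\mathbb{S}$ with $\mu_\gamma=\sum_{j=1}^{d+1}\lambda_j\mu_{\phi_j}$. Then $\gamma\in\mathbb{F}_{d+1}$ and $\Perf(\gamma)=\alpha$. The reverse inclusion is trivial.
\end{proof}

\begin{remark}
The order $d+1$ cannot be lowered in general, as is shown by a single decision among $d+1$ actions with affinely independent rewards.

We do not study the least order needed for a given $\alpha$. The formula for it in \cite[Proposition~4.5]{DP-mixtures}, namely one plus the least dimension of a face of $\Occ$ generated by a measure with performance $\alpha$, can overestimate it. Take two equally likely initial states $1,2$, actions $0,1$, absorption after one step, and $r(1,a)=(a,0)$, $r(2,a)=(0,a)$. Then $\Occ$ is a square, and only its centre has performance $(1/4,1/4)$, so the formula gives $3$. Yet the centre is a mixture of the two constant policies. This does not affect \cite[Theorem~4.4]{DP-mixtures}.
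\end{remark}

\section{Sufficiency without uniform absorption}\label{sec-nonuniform}

An absorbing model need not be uniformly absorbing \cite[Example~3.13]{FP}. Above, uniformity was used only to make the right side of \eqref{eq-tail} tend to $0$. We now force this convergence by adding a small penalty to the improvement step. The penalty is built as in de la Vall\'ee Poussin's criterion for uniform integrability.

\begin{lemma}\label{lem-penalty}
Let $\mathsf{M}$ be $\Delta$-absorbing and $\sigma\in\mathbb{S}$. Let $L\subset\RR^d$ be a linear subspace such that $h_\sigma(X_t,A_t)\in L$ $\PP_\sigma$-almost surely for all $t$. For every linear form $\ell$ on $\RR^d$ and every $\varepsilon>0$, there is $\phi\in\mathbb{D}$ with
\[
\Perf(\phi)-\Perf(\sigma)\in L\qquad\text{and}\qquad\ell\big(\Perf(\phi)-\Perf(\sigma)\big)\ge-\varepsilon.
\]
\end{lemma}

\begin{proof}
Write $w=w_\sigma$ and $h=h_\sigma$. Since $\eta(Q_\sigma^nw)=\sum_{t\ge n}\PP_\sigma\{T_\Delta>t\}$ tends to $0$, there are $n_1<n_2<\cdots$ with $\eta(Q_\sigma^{n_k}w)\le2^{-k}\varepsilon$. Put $b(x)=0$ if $h(x,\cdot)\in L$ almost surely under $\sigma(\cdot|x)$, and $b(x)=\infty$ otherwise. By hypothesis, $\eta(Q_\sigma^tb)=0$ for all $t$. The nonnegative function
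\[
u=\sum_{k\ge1}Q_\sigma^{n_k}w+\sum_{t\ge0}Q_\sigma^tb
\]
satisfies
\begin{equation}\label{eq-u}
\eta(u)\le\varepsilon,\qquad Q_\sigma u\le u,\qquad w\le n_k\mathbf{I}_{\Delta^c}+u/k\quad\text{for all }k\ge1.
\end{equation}
For the last inequality, note that $w\le n_k\mathbf{I}_{\Delta^c}+Q_\sigma^{n_k}w$ and that $Q_\sigma^nw$ is nonincreasing in $n$.

Suppose $u(x)<\infty$. Then $b(x)=0$, and $u(x)+\ell(h(x,\cdot))-Qu(x,\cdot)$ has nonnegative mean under $\sigma(\cdot|x)$ by \eqref{eq-centred} and \eqref{eq-u}. Hence the conditions
\begin{equation}\label{eq-good}
h(x,a)\in L,\qquad Qu(x,a)\le u(x)+\ell(h(x,a))
\end{equation}
hold together with positive $\sigma(\cdot|x)$-probability. Apply Lemma~\ref{lem-selection} to the set of $(x,a)\in\KK$ such that $u(x)=\infty$ or \eqref{eq-good} holds. This gives $\phi\in\mathbb{D}$ such that $a=\phi(x)$ satisfies \eqref{eq-good} whenever $u(x)<\infty$.

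Let $s_n=\Perf(\phi^n\sigma)-\Perf(\sigma)$. Induction on $n$, using \eqref{eq-difference} and \eqref{eq-good}, yields
\begin{equation}\label{eq-sn}
s_n\in L,\qquad 0\le\EE_\phi[u(X_n)]\le\varepsilon+\ell(s_n)<\infty.
\end{equation}
It remains to prove that $s_n\to\Perf(\phi)-\Perf(\sigma)$. Put $y_n=\EE_\phi[w(X_n)]$, which is finite by \eqref{eq-w}. Inequality \eqref{eq-tail} holds in any absorbing model, and its right side is $\|r\|y_n+o(1)$. So it suffices to show that $y_n\to0$. The same bound gives a constant $c$ with $\varepsilon+\ell(s_n)\le c(1+y_n)$ for all $n$. By \eqref{eq-u} and \eqref{eq-sn},
\[
y_n\le n_k\PP_\phi\{T_\Delta>n\}+\frac{c}{k}(1+y_n).
\]
Thus $\limsup_ny_n\le c/(k-c)$ for every $k>c$, and $y_n\to0$.
\end{proof}

To remove the error $\varepsilon$, we pass to a face and use its relative interior, in the spirit of \cite{FP}, \cite{DP-chattering} and \cite[Theorem~4.2]{DP-mixtures}. Perturbations of a policy at a single stage, as used below, also appear in \cite{DP-chattering,LJC}.

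\begin{theorem}\label{th-absorbing}
If $\mathsf{M}$ is $\Delta$-absorbing, then $\Perf(\mathbb{F}_{d+1})=\Perf(\Pol)$.
\end{theorem}

\begin{proof}
Fix $\alpha\in\Perf(\Pol)$. As in the proof of Theorem~\ref{th-main}, it suffices to show that $\alpha\in\conv\Perf(\mathbb{D})$. The set $\Perf(\Pol)$ is convex by Lemma~\ref{lem-stationary}. Therefore
\[
L=\{z\in\RR^d:\alpha\pm\delta z\in\Perf(\Pol)\text{ for some }\delta>0\}
\]
is a linear subspace, and $\alpha$ lies in the relative interior of $F=\Perf(\Pol)\cap(\alpha+L)$.

Let $\beta\in F$, and take $\sigma\in\mathbb{S}$ with $\Perf(\sigma)=\beta$. We check that $\sigma$ and $L$ satisfy the hypothesis of Lemma~\ref{lem-penalty}. Fix $t\in\NN$ and a vector $e\perp L$, and set
\[
g=\langle e,h_\sigma\rangle,\qquad f(x,a)=\mathbf{I}_{\{g>0\}}(x,a)-\sigma(\{g>0\}_x\,|x).
\]
Let $\pi^\pm$ use the stochastic kernel $(1\pm f(x,a))\sigma(da|x)$ at time $t$, and $\sigma$ at all other times. By \eqref{eq-centred}, and \eqref{eq-difference} with $n=t+1$,
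\[
\Perf(\pi^\pm)=\beta\pm z,\qquad\text{where }z=\EE_\sigma[(fh_\sigma)(X_t,A_t)].
\]
We can write $\alpha=\lambda\beta+(1-\lambda)\beta'$ with $\beta'\in F$ and $0<\lambda<1$. Then $\alpha\pm\lambda z\in\Perf(\Pol)$, so $z\in L$. Using \eqref{eq-centred} again, we get $0=\langle e,z\rangle=\EE_\sigma[g^+(X_t,A_t)]$. As $g(X_t,A_t)$ has mean zero, it vanishes $\PP_\sigma$-almost surely. Letting $e$ run through a basis of $L^\perp$ gives the hypothesis.

Let $C=\conv(\Perf(\mathbb{D})\cap F)$. By Lemma~\ref{lem-penalty}, $C$ is nonempty and $\ell(\beta)\le\sup_C\ell$ for every linear form $\ell$. Hence $\beta\in\overline{C}$, and so $C\subset F\subset\overline{C}$. Convex subsets of $\RR^d$ with the same closure have the same relative interior \cite[Theorem~6.3]{Rockafellar}. Therefore $\alpha\in C\subset\conv\Perf(\mathbb{D})$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BR}
D.~Blackwell and C.~Ryll-Nardzewski.
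\newblock Non-existence of everywhere proper conditional distributions.
\newblock {\em Ann. Math. Statist.}, 34:223--225, 1963.

\bibitem{DP-absorbing}
F.~Dufour and T.~Prieto-Rumeau.
\newblock Absorbing {M}arkov decision processes.
\newblock {\em ESAIM Control Optim. Calc. Var.}, 30:Paper No.~5, 2024.

\bibitem{DP-mixtures}
F.~Dufour and T.~Prieto-Rumeau.
\newblock Absorbing {M}arkov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies.
\newblock arXiv:2512.17511, 2025.

\bibitem{DP-chattering}
F.~Dufour and T.~Prieto-Rumeau.
\newblock On the {F}einberg-{P}iunovskiy theorem and its extension to chattering policies.
\newblock arXiv:2510.04808, 2025.

\bibitem{FJN}
E.A. Feinberg, A.~Ja\'skiewicz, and A.S. Nowak.
\newblock Constrained discounted {M}arkov decision processes with {B}orel state spaces.
\newblock {\em Automatica}, 111:108582, 2020.

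\bibitem{FP}
E.A. Feinberg and A.~Piunovskiy.
\newblock Sufficiency of deterministic policies for atomless discounted and uniformly absorbing {MDP}s with multiple criteria.
\newblock {\em SIAM J. Control Optim.}, 57(1):163--191, 2019.

\bibitem{FR}
E.A. Feinberg and U.G. Rothblum.
\newblock Splitting randomized stationary policies in total-reward {M}arkov decision processes.
\newblock {\em Math. Oper. Res.}, 37(1):129--153, 2012.

\bibitem{Hammer}
P.C. Hammer.
\newblock Maximal convex sets.
\newblock {\em Duke Math. J.}, 22:103--106, 1955.

\bibitem{Howard}
R.A. Howard.
\newblock {\em Dynamic programming and {M}arkov processes}.
\newblock MIT Press, Cambridge, MA, 1960.

\bibitem{KL}
S.~Kakade and J.~Langford.
\newblock Approximately optimal approximate reinforcement learning.
\newblock In {\em Proceedings of the 19th International Conference on Machine Learning}, pages 267--274, 2002.

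\bibitem{Kallenberg}
O.~Kallenberg.
\newblock {\em Foundations of modern probability}.
\newblock Springer, New York, second edition, 2002.

\bibitem{Klee}
V.~Klee.
\newblock The structure of semispaces.
\newblock {\em Math. Scand.}, 4:54--64, 1956.

\bibitem{LJC}
\'A.~L\'opez-Caro, A.~Jonsson, and M.~Calvo-Fullana.
\newblock A convex analytic theory for nonstationary constrained {M}arkov decision processes with {B}orel spaces.
\newblock arXiv:2612.38091, 2026.

\bibitem{MR}
J.C.A. Main and M.~Randour.
\newblock Mixing any cocktail with limited ingredients: on the structure of payoff sets in multi-objective {MDP}s and its impact on randomised strategies.
\newblock arXiv:2502.18296, 2025.

\bibitem{MS}
J.E. Mart\'{\i}nez-Legaz and I.~Singer.
\newblock Lexicographical separation in $\RR^n$.
\newblock {\em Linear Algebra Appl.}, 90:147--163, 1987.

\bibitem{PZ}
A.~Piunovskiy and Y.~Zhang.
\newblock Extreme occupation measures in {M}arkov decision processes with an absorbing state.
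\newblock {\em SIAM J. Control Optim.}, 62(1):65--90, 2024.

\bibitem{Rockafellar}
R.T. Rockafellar.
\newblock {\em Convex analysis}.
\newblock Princeton University Press, Princeton, NJ, 1970.

\end{thebibliography}

\end{document}
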